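# RESOLVENT PARAMETERS AND OPTIMAL DETERMINISTIC RATES FOR SYSTEMS OF SPLIT EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study a strongly monotone Lipschitzian variational inequality in Hilbert space. Its constraint set, assumed nonempty, is given by finitely many continuous pseudocontractions and a system of monotone split equilibrium problems. We give a primal-dual scheme that converges strongly without the conditions of Ugwunnadi and Ali on consecutive mappings and parameters. With a common resolvent parameter $s_n$ and prescribed viscosity coefficients, $s_n$ may even tend to zero: it suffices that $S_n=s_1+\dots+s_n\to\infty$ and $s_n/S_n\to0$.

We then consider all deterministic methods that use $n$ rounds of parallel resolvent evaluations, with one parameter per round and parameter sum at most $S$. For normalized data, the best guarantee for the largest residual in the system has exact order $n^{-1}+(1+S)^{-1/2}$, with constants independent of the size of the system. The size-free upper bound uses exponentially many parallel runs of the scheme. A single run loses at most the square root of the size.

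## 1. Introduction and preliminaries

Throughout, $H_1,H_2$ are real Hilbert spaces, $C\subset H_1$ and $K\subset H_2$ are nonempty, closed and convex, and $A:H_1\to H_2$ is bounded and linear. Recall that $T:C\to C$ is *pseudocontractive* when $I-T$ is monotone. Its fixed point set is written $F(T)$. To a bifunction $g:K\times K\to\mathbb R$ one attaches the set of equilibria

$$EP(g)=\{z\in K:\ g(z,y)\ge0\ \ \forall y\in K\}.$$

Our bifunctions obey the usual conditions of Blum and Oettli [2]: for all $x,y,z\in K$,

- (A1) $g(x,x)=0$;
- (A2) $g(x,y)+g(y,x)\le0$;
- (A3) $\limsup_{\theta\downarrow0}g(\theta z+(1-\theta)x,y)\le g(x,y)$;
- (A4) $g(x,\cdot)$ is convex and lower semicontinuous.

Given continuous pseudocontractions $T_1,\dots,T_N:C\to C$ and bifunctions $g_1,\dots,g_M$, put

$$\Omega=\Big\{x\in\bigcap_{i=1}^NF(T_i):\ Ax\in\bigcap_{k=1}^MEP(g_k)\Big\},$$

and assume $\Omega\neq\emptyset$. Let $\Phi:H_1\to H_1$ be $\eta$-strongly monotone and $\kappa$-Lipschitzian. We seek the unique $p\in\Omega$ such that

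$$\langle\Phi p,x-p\rangle\ge0\qquad\forall x\in\Omega.\tag{1.1}$$

Split equilibrium problems were studied by He [13], and their analogue for monotone operators by Byrne, Censor, Gibali and Reich [4]. The standard ways of selecting a solution by (1.1) are the viscosity method of Moudafi [18] and the hybrid steepest descent method of Yamada [25].

Ugwunnadi and Ali [22] treated $\Phi=\mu G-\gamma f$, where $G$ is strongly monotone and Lipschitzian, $f$ is a contraction, and the restrictions on $\mu,\gamma$ make $\Phi$ strongly monotone. Their iteration is

$$\begin{cases}y_n=P_C\big(x_n+\lambda A^*(\mathfrak J_n^M-I)Ax_n\big),\\ z_n=\beta y_n+(1-\beta)T_{[n]r_n}y_n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+\delta_nx_n+((1-\delta_n)I-\alpha_n\mu G)z_n.\end{cases}\tag{1.2}$$

Here $T_{[n]r_n}$ is the resolvent of $T_{n\bmod N}$ with parameter $r_n$, and $\mathfrak J_n^M$ is the product of the resolvents of the $g_k$ with parameters $s_{k,n}$. Their Theorem 2.2 gives $x_n\to p$, with no rate. Among its hypotheses are the following:

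- all resolvent parameters stay away from zero, and their increments tend to zero;
- $\bigcap_iF(T_i)=F(T_N\cdots T_1)$;
- $\|T_{[n+1]}x-T_{[n]}x\|\to0$ on $C$, which by periodicity forces $T_1=\dots=T_N$.

Other strong convergence theorems for split problems can be found in [5, 9]. Rates are well understood for a single operator. Güler [11] bounded the error of proximal minimization in terms of the sum of the parameters. Sabach and Shtern [21] and Kim [14] obtained residuals of order $1/n$, and Park and Ryu [20] proved an exact lower bound for a fixed resolvent. Applied to a product or a splitting operator, such bounds control that one operator and do not give the same rate for the individual constraints. Recently, Barros et al. [1] obtained rates for Halpern's iteration over intersections in $\mathbb R^d$ under a Hölder error bound. Boţ, Chenchene and Hulett [3] obtained rates for bilevel problems under an Attouch–Czarnecki type condition.

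In this paper we ask how accurately all constraints of the system can be met without any error bound, and how the answer depends on the resolvent parameters. We replace (1.2) by a new scheme and prove the following.

1. The scheme converges strongly for parameters bounded away from zero, without the other hypotheses listed above. For a common parameter and prescribed $\alpha_n$, it has an explicit residual bound for every parameter sequence and allows vanishing parameters (Theorem 2.2).
2. A finite search over the weights of the scheme gives the same bound for every constraint, with a constant independent of $N$ and $M$ (Theorem 2.3).
3. A lower bound holds for all deterministic resolvent methods, even if they choose their parameters adaptively (Theorem 2.4).

Together these determine the optimal order jointly in the number of rounds, the parameter sum and the size of the system (Corollary 2.5). We know of no published result of this kind.

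We need four known facts.

**Lemma 1.1** ([2, 7]). *Let $g$ satisfy (A1)–(A4) on a nonempty closed convex subset $K$ of a Hilbert space $H$, and let $s>0$. Each $q\in H$ determines a unique $z=T_s^gq\in K$ with*
$$g(z,y)+\tfrac1s\langle y-z,z-q\rangle\ge0\qquad\forall y\in K.$$
*The resolvent $T_s^g$ is firmly nonexpansive, and its fixed points form the closed convex set $EP(g)$.*

**Lemma 1.2** ([10]). *If $J:H\to H$ is nonexpansive, $q_n\rightharpoonup q$ and $q_n-Jq_n\to0$, then $Jq=q$.*

**Lemma 1.3** ([24], applied to positive parts). *Let real sequences satisfy $E_{n+1}\le(1-\tau_n)E_n+\tau_nb_n$, where $\tau_n\in(0,1)$, $\sum\tau_n=\infty$ and $\limsup b_n\le0$. Then $\limsup E_n\le0$.*

**Lemma 1.4** (Knaster–Kuratowski–Mazurkiewicz [15]). *Let $\Delta$ be the simplex of probability vectors in $\mathbb R^m$, and let $U_1,\dots,U_m\subset\Delta$ be closed. If each $\omega\in\Delta$ belongs to some $U_j$ with $\omega_j>0$, then $\bigcap_jU_j\ne\emptyset$.*

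## 2. Main results

Put $m=N+M$. We describe all constraints in the same way.

- For $j\le N$, let $X_j=H_1$, $K_j=C$, $L_j=I$ and $\tilde g_j(z,y)=\langle z-T_jz,y-z\rangle$. This bifunction satisfies (A1)–(A4), and the choice $y=T_jz$ shows that $EP(\tilde g_j)=F(T_j)$.
- For $j=N+k$, let $X_j=H_2$, $K_j=K$, $L_j=A$ and $\tilde g_j=g_k$.

Write $J_{j,s}=T_s^{\tilde g_j}$. These are the resolvents used in (1.2). For $z\in K_j$ define

$$B_jz=\{v\in X_j:\ \tilde g_j(z,y)\ge\langle v,y-z\rangle\ \ \forall y\in K_j\}.$$

By (A2), $B_j$ is monotone. Moreover $(q-J_{j,s}q)/s\in B_j(J_{j,s}q)$ and $0\in B_j(L_jp)$.

Fix a reference parameter $t>0$. The *residual* of the $j$-th constraint is

$$\rho_j(x)=\|L_jx-J_{j,t}L_jx\|.$$

All residuals vanish exactly on $\Omega$. The point $z=J_{j,t}L_jx$ lies at distance $\rho_j(x)$ from $L_jx$ and satisfies $\tilde g_j(z,y)\ge-t^{-1}\rho_j(x)\|y-z\|$ on $K_j$. For $j\le N$ this gives $\|z-T_jz\|\le\rho_j(x)/t$.

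Let $\pi_1,\dots,\pi_m$ be positive weights with sum $1$. Give $X=\prod_jX_j$ the inner product $\sum_j\pi_j\langle\cdot,\cdot\rangle$, and put $Lx=(L_jx)_j$. Let $B$ and $J_s$ act on $X$ componentwise. Then

$$\rho_\pi(x):=\|Lx-J_tLx\|=\Big(\sum_j\pi_j\rho_j(x)^2\Big)^{1/2}.$$

The first lemma is a form of the familiar averaging argument for monotone operators; compare [17].

**Lemma 2.1.** *Let $v_k\in Bz_k$ for $k=1,\dots,n$, and let $\omega_k\ge0$ have sum $1$. Put $\bar z=\sum\omega_kz_k$ and $\bar v=\sum\omega_kv_k$. If $x\in H_1$ and $\Theta\ge0$ satisfy $\sum\omega_k\langle v_k,z_k-Lx\rangle\le\Theta$, then*
$$\rho_\pi(x)\le\|Lx-\bar z\|+t\|\bar v\|+\sqrt{t\Theta}.$$

*Proof.* Let $r=Lx-J_tLx$, so that $r/t\in B(Lx-r)$. Monotonicity gives
$$0\le\sum_k\omega_k\langle tv_k-r,\ z_k-Lx+r\rangle\le t\Theta+\langle r,\ Lx-\bar z+t\bar v\rangle-\|r\|^2.$$
The claim follows by solving this quadratic inequality for $\|r\|$. $\square$

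Our scheme combines a steepest descent term with the primal-dual step of Chambolle and Pock [6], applied to a quadratic penalty on $Lx-z$. The metric used in the proof goes back to He and Yuan [12].

**Theorem 2.2.** *Let the data be as in (1.1), let $0<\lambda\le1/\max\{1,\|A\|^2\}$, and let $\alpha_n\in(0,1]$ and $s_{j,n}>0$. Start from $x_1\in H_1$, $z_{j,1}=L_jx_1$, $u_{j,1}=0$. Writing $h_{j,n}=L_jx_n-z_{j,n}$, define*

$$\begin{cases}w_{j,n}=u_{j,n}+\alpha_nh_{j,n},\\[2pt] x_{n+1}=x_n-\alpha_n\Phi x_n-\lambda\sum_j\pi_jL_j^*w_{j,n},\\[2pt] z_{j,n+1}=J_{j,s_{j,n}}(z_{j,n}+w_{j,n}),\\[2pt] u_{j,n+1}=\dfrac{s_{j,n}}{4s_{j,n}+t}\big(4(1-\alpha_n)u_{j,n}+2h_{j,n+1}-h_{j,n}\big).\end{cases}\tag{2.1}$$

*(i) If $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\liminf_ns_{j,n}>0$ for every $j$, then $x_n\to p$.*

*(ii) Let $s_{j,n}=s_n$, where $\{s_n\}$ is any positive sequence. Put*
$$S_n=\sum_{k\le n}s_k,\qquad a_n=s_nS_n,\qquad\Gamma_n=\sum_{k\le n}a_k,\qquad\bar x_n=\frac1{\Gamma_n}\sum_{k\le n}a_kx_{k+1},$$
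*and choose*
$$\alpha_n=c_0\frac{a_n}{\Gamma_n},\qquad c_0=\frac{\min\{\eta,1\}}{96(\kappa+2)^2}.$$
*Then, for every $n$,*
$$\rho_\pi(\bar x_n)\le c_1D\varepsilon_n,\qquad\varepsilon_n:=\sqrt{\frac t{S_n}}+\min\Bigg\{\frac{V_n}{S_n},\ \sqrt{\frac{\max_{k\le n}s_k}{S_n}}\Bigg\}.\tag{2.2}$$
*Here $V_n=s_1+\sum_{k=2}^n|s_k-s_{k-1}|$, $D=\lambda^{-1/2}(\|x_1-p\|+\|\Phi p\|)$, and $c_1$ depends only on $\eta$ and $\kappa$.*

*(iii) In the setting of (ii), if $S_n\to\infty$ and $s_n/S_n\to0$, then $x_n\to p$ and $\bar x_n\to p$.*

*Proof.* We collect components into vectors $z_n,u_n,h_n,w_n\in X$. In case (i), $s_n$ denotes the diagonal operator with entries $s_{j,n}$. The symbol $\lesssim$ hides constants depending only on $\eta$ and $\kappa$.

**Step 1. A metric.** For $\zeta=(x,z,u)\in H_1\times X\times X$, put
$$|\zeta|^2=\lambda^{-1}\|x\|^2+\|z\|^2+4\|u\|^2,$$
$$Q\zeta=\big(\lambda^{-1}x-L^*u,\ z+u,\ 4u-Lx+z\big),$$
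$$\Lambda\zeta=\big(\lambda^{-1}\Phi x+L^*(Lx-z),\ z-Lx,\ 4u\big).$$
The operator $Q$ is self-adjoint, and $\langle Q\zeta,\zeta\rangle=|\zeta|^2-2\langle u,Lx-z\rangle$. Since $\lambda\|L\|^2\le1$, the last term has modulus at most $|\zeta|^2/\sqrt2$. Thus $\langle\cdot,\cdot\rangle_Q=\langle Q\cdot,\cdot\rangle$ is an inner product, and
$$\tfrac14|\zeta|^2\le\|\zeta\|_Q^2\le2|\zeta|^2.$$

Suppose $\zeta-\zeta'=(x,z,u)$. Using $\|z\|^2\le2\lambda^{-1}\|x\|^2+2\|Lx-z\|^2$, we get
$$\langle\Lambda\zeta-\Lambda\zeta',\zeta-\zeta'\rangle\ge\frac\eta\lambda\|x\|^2+\|Lx-z\|^2+4\|u\|^2\ge\frac{\min\{\eta,1\}}3|\zeta-\zeta'|^2.$$
Also $|\langle\Lambda\zeta-\Lambda\zeta',\xi\rangle|\le(\kappa+2)|\zeta-\zeta'|\,|\xi|$ for every $\xi$. Hence, in the $Q$-metric, $\Psi=Q^{-1}\Lambda$ is strongly monotone with constant $\eta'=\min\{\eta,1\}/6$ and Lipschitzian with constant $\kappa'=4(\kappa+2)$. As $c_0=\eta'/\kappa'^2$,
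$$\|(I-\alpha\Psi)\zeta-(I-\alpha\Psi)\zeta'\|_Q^2\le(1-\eta'\alpha)\|\zeta-\zeta'\|_Q^2\qquad(0\le\alpha\le c_0).\tag{2.3}$$

**Step 2. The basic identity.** Put
$$\zeta_n=(x_n,z_n,u_n),\qquad\psi_n=\zeta_n-\alpha_n\Psi\zeta_n,\qquad\delta_n=\psi_n-\zeta_{n+1},$$
$$y_n=s_n^{-1}u_{n+1},\qquad v_n=s_n^{-1}(z_n+w_n-z_{n+1})\in Bz_{n+1}.$$
The three updates in (2.1) say exactly that
$$Q\delta_n=\big(L^*u_{n+1},\ s_n(v_n-y_n),\ ty_n-h_{n+1}\big).\tag{2.4}$$
For $x\in H_1$ let $\xi_x=(x,Lx,0)$. When (2.4) is paired with $\zeta_{n+1}-\xi_x$, the mixed terms cancel, leaving
$$\langle\delta_n,\zeta_{n+1}-\xi_x\rangle_Q=\langle s_nv_n,z_{n+1}-Lx\rangle+t\langle s_ny_n,y_n\rangle=:I_n(x).\tag{2.5}$$
Equivalently,
$$2I_n(x)+\|\delta_n\|_Q^2=\|\psi_n-\xi_x\|_Q^2-\|\zeta_{n+1}-\xi_x\|_Q^2.\tag{2.6}$$
Both terms of $I_n(p)$ are nonnegative, because $0\in B_j(L_jp)$ for each $j$.

**Step 3. Boundedness and a recursion.** If $\alpha_n\le c_0$, then (2.3) and (2.6) give
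$$\|\zeta_{n+1}-\xi_p\|_Q\le\|\psi_n-\xi_p\|_Q\le(1-\eta'\alpha_n/2)\|\zeta_n-\xi_p\|_Q+\alpha_n\|\Psi\xi_p\|_Q.$$
In case (i) this holds for all large $n$, so $\{\zeta_n\}$ is bounded. In case (ii) it holds for all $n$. Since $\Lambda\xi_p=(\lambda^{-1}\Phi p,0,0)$, both $\|\zeta_1-\xi_p\|_Q$ and $\|\Psi\xi_p\|_Q$ are at most $2D$. In case (ii), induction therefore yields
$$\|\zeta_n-\xi_p\|_Q+\|\Psi\zeta_n\|_Q\lesssim D.\tag{2.7}$$

Define
$$E_n=\|\zeta_n-\xi_p\|_Q^2,\qquad b_n=\frac2\lambda\langle\Phi p,p-x_{n+1}\rangle,\qquad d_n=2I_n(p)+\|\delta_n+\alpha_n\Psi\xi_p\|_Q^2\ge0.$$
We have
$$(I-\alpha_n\Psi)\zeta_n-(I-\alpha_n\Psi)\xi_p=(\zeta_{n+1}-\xi_p)+(\delta_n+\alpha_n\Psi\xi_p).$$
By (2.5), the squared $Q$-norm of the right side is $E_{n+1}+d_n-\alpha_nb_n$. So, whenever $\alpha_n\le c_0$,
$$E_{n+1}\le(1-\eta'\alpha_n)E_n+\alpha_nb_n-d_n.\tag{2.8}$$

**Step 4. Proof of (i).** Following a device in [16], we show that $\limsup(b_n-d_n/\alpha_n)\le0$. Otherwise, along a subsequence, $b_n\ge\epsilon>0$ and $d_n\le\alpha_nb_n\to0$. Along it, $\delta_n\to0$ and $\langle s_ny_n,y_n\rangle\to0$.

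The parameters are bounded below, so $y_n\to0$. Then (2.4) gives $v_n\to0$ and $h_{n+1}\to0$. Lemma 2.1, applied to the single pair $(z_{n+1},v_n)$, gives $\rho_\pi(x_{n+1})\to0$. By Lemma 1.2, a further subsequence of $\{x_{n+1}\}$ converges weakly to a point of $\Omega$. In view of (1.1), this contradicts $b_n\ge\epsilon$. Lemma 1.3 and (2.8) now give $E_n\to0$.

**Step 5. Proof of (ii).** Since $S_k^2-S_{k-1}^2\le2a_k$,
$$\Gamma_n\ge S_n^2/2,\qquad\alpha_k\le2s_k/S_k.\tag{2.9}$$
Fix $n$. Let $\bar z,\bar v,\bar y,\bar\delta$ be the averages of $z_{k+1},v_k,y_k,\delta_k$ over $k\le n$, with weights $a_k/\Gamma_n$.

Let $x$ be either $p$ or $\bar x_n$. By (2.7), $\|\zeta_k-\xi_x\|_Q\lesssim D$, and hence
$$\|\psi_k-\xi_x\|_Q^2-\|\zeta_k-\xi_x\|_Q^2\lesssim\alpha_kD^2.$$
Multiply (2.6) at index $k$ by $S_k$, sum by parts, and use (2.9). This gives
$$\sum_{k\le n}a_k\big(\langle v_k,z_{k+1}-Lx\rangle+t\|y_k\|^2\big)+\frac12\sum_{k\le n}S_k\|\delta_k\|_Q^2\lesssim D^2S_n.\tag{2.10}$$
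With $x=\bar x_n$, this shows that Lemma 2.1 applies with $\Theta\lesssim D^2/S_n$. Thus
$$\rho_\pi(\bar x_n)\lesssim\|L\bar x_n-\bar z\|+t\|\bar v\|+D\sqrt{t/S_n}.\tag{2.11}$$
With $x=p$, every term in (2.10) is nonnegative, and convexity of the squared norm gives
$$t\|\bar y\|\lesssim D\sqrt{t/S_n},\qquad\|\bar\delta\|_Q\lesssim D\sqrt{\max_{k\le n}s_k/S_n}.\tag{2.12}$$

Next, $\delta_k=\zeta_k-\zeta_{k+1}-\alpha_k\Psi\zeta_k$. For any numbers $\theta_k\ge0$ with $\theta_0=0$, summation by parts and (2.7) give
$$\Big\|\sum_{k\le n}\theta_k\delta_k\Big\|_Q\lesssim D\sum_{k\le n}\big(|\theta_k-\theta_{k-1}|+\theta_k\alpha_k\big).\tag{2.13}$$
For any $\delta$, the last two components of $Q\delta$ have norm $\lesssim\|\delta\|_Q$. Taking $\theta_k=S_k$ and using the second component of (2.4), we find $\Gamma_n\|\bar v-\bar y\|\lesssim DS_n$. Therefore
$$t\|\bar v\|\lesssim D\big(\sqrt{t/S_n}+t/S_n\big).\tag{2.14}$$

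Now take $\theta_k=a_k$, and put $s_0=0$. We have
$$|a_k-a_{k-1}|\le|s_k-s_{k-1}|S_k+s_{k-1}s_k,\qquad a_k\alpha_k\le2s_k^2,\qquad\max_{k\le n}s_k\le V_n.$$
So (2.13) gives $\|\bar\delta\|_Q\lesssim DV_n/S_n$. Combining this with (2.12) and the third component of (2.4),
$$\|L\bar x_n-\bar z\|\lesssim t\|\bar y\|+\|\bar\delta\|_Q\lesssim D\varepsilon_n.\tag{2.15}$$

If $S_n\ge t$, then (2.11), (2.14) and (2.15) prove (2.2). If $S_n<t$, then $\varepsilon_n>1$, and nonexpansiveness of $I-J_t$ gives $\rho_\pi(\bar x_n)\le\|L(\bar x_n-p)\|\lesssim D$.

**Step 6. Proof of (iii).** The hypotheses imply $\max_{k\le n}s_k/S_n\to0$, so $\varepsilon_n\to0$. By (2.2) and Lemma 1.2, all weak cluster points of $\{\bar x_n\}$ lie in $\Omega$. Hence
$$\bar b_n:=\frac2\lambda\langle\Phi p,p-\bar x_n\rangle\quad\text{satisfies}\quad\limsup\bar b_n\le0.$$
Since $\bar b_n$ is the weighted average of $b_1,\dots,b_n$,
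$$\alpha_nb_n=c_0(\bar b_n-\bar b_{n-1})+\alpha_n\bar b_{n-1}\qquad(n\ge2).$$
With $E_n'=E_n-c_0\bar b_{n-1}$, inequality (2.8) gives
$$E'_{n+1}\le(1-\eta'\alpha_n)E'_n+\alpha_n(1-c_0\eta')\bar b_{n-1}.\tag{2.16}$$
Here $c_0\eta'<1$. Also $\sum\alpha_n=\infty$, because $\prod_{k=2}^n(1-a_k/\Gamma_k)=\Gamma_1/\Gamma_n\to0$. Lemma 1.3 gives $\limsup E_n'\le0$, and so $E_n\to0$. Thus $x_n\to p$. Since $\Gamma_n\to\infty$, also $\bar x_n\to p$. $\square$

With equal weights, (2.2) gives $\max_j\rho_j(\bar x_n)\le c_1\sqrt m\,D\varepsilon_n$. The constant $c_1$ does not depend on the weights, and this allows us to remove the factor $\sqrt m$. Write $\bar x_n^\pi$ for the average produced with weights $\pi$.

**Theorem 2.3.** *In the setting of Theorem 2.2(ii), there is for each $n$ a finite set $\Pi_n$ of weight vectors, depending only on $n,m,\kappa$ and $\varepsilon_n$, with the following property. If $\hat x_n$ minimizes $\max_j\rho_j$ over $\{\bar x_n^\pi:\pi\in\Pi_n\}$, then*
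$$\max_{1\le j\le m}\rho_j(\hat x_n)\le(\sqrt2\,c_1+1)D\varepsilon_n.\tag{2.17}$$
*If moreover $S_n\to\infty$ and $s_n/S_n\to0$, then $\hat x_n\to p$.*

*Proof.* We first control the dependence on $\pi$. Measure states in the norm
$$\|(x,z,u)\|_\infty=\max\big\{\lambda^{-1/2}\|x\|,\ \max_j\|z_j\|,\ \max_j\|u_j\|\big\}.$$
Each resolvent in (2.1) is nonexpansive and fixes $L_jp$. Also $\sqrt\lambda\|L_j\|\le1$, $\alpha_k\le1$ and $s_k/(4s_k+t)\le1/4$. Hence there is $c=c(\kappa)$ such that
$$\|\zeta_{k+1}^\pi-\xi_p\|_\infty\le c\big(\|\zeta_k^\pi-\xi_p\|_\infty+D\big),$$
$$\|\zeta_{k+1}^\pi-\zeta_{k+1}^{\pi'}\|_\infty\le c\big(\|\zeta_k^\pi-\zeta_k^{\pi'}\|_\infty+\|\zeta_k^\pi-\xi_p\|_\infty\|\pi-\pi'\|_1\big).$$
Each $\rho_j$ is $\lambda^{-1/2}$-Lipschitzian. By induction, there is $\ell_n>0$, depending only on $n$ and $\kappa$, such that
$$|\rho_j(\bar x_n^\pi)-\rho_j(\bar x_n^{\pi'})|\le\ell_nD\|\pi-\pi'\|_1.\tag{2.18}$$

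For $\omega\in\Delta$ let $\pi(\omega)_j=\omega_j/2+1/(2m)$, and consider the closed sets
$$U_j=\big\{\omega\in\Delta:\ \rho_j(\bar x_n^{\pi(\omega)})\le\sqrt2\,c_1D\varepsilon_n\big\}.$$
Since $\omega_j\le2\pi(\omega)_j$, estimate (2.2) gives
$$\sum_j\omega_j\,\rho_j(\bar x_n^{\pi(\omega)})^2\le2(c_1D\varepsilon_n)^2.$$
So every $\omega$ lies in some $U_j$ with $\omega_j>0$. By Lemma 1.4, some $\omega^*$ lies in all the $U_j$.

Let $\Pi_n$ be a finite $(\varepsilon_n/\ell_n)$-net of $\pi(\Delta)$ for $\|\cdot\|_1$, contained in $\pi(\Delta)$. Applying (2.18) to $\pi(\omega^*)$ and a nearest point of the net proves (2.17).

Finally, suppose that $S_n\to\infty$ and $s_n/S_n\to0$. On $\pi(\Delta)$ all weights are at least $1/(2m)$. By (2.7) and (2.2), the points $\bar x_n^\pi$ are bounded and all their residuals tend to zero, uniformly in $\pi\in\pi(\Delta)$. Lemma 1.2 and (1.1) then give $\limsup_n\sup_\pi\bar b_n^\pi\le0$. Taking suprema over $\pi$ in (2.16) and repeating Step 6, we obtain $\sup_\pi\|\bar x_n^\pi-p\|\to0$. $\square$

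We turn to lower bounds. Fix $N,M\ge1$ and $R>0$, and let $H_1=\ell^2$, $H_2=\ell^2\times\ell^2$ and $\Phi=I$. Denote by $\mathcal P(R)$ the class of problems (1.1) with $\|A\|\le1$ and $\|p\|\le R$.

An *$(n,S)$-method* is a deterministic procedure that knows $A$ and learns about the constraints only through their resolvents. In round $k=1,\dots,n$ it selects a number $s_k>0$ and finitely many pairs $(j,q)$, and it receives the values $J_{j,s_k}q$. These choices may depend on all earlier answers, but they must always satisfy $s_1+\dots+s_n\le S$. The method then outputs a point of $H_1$.

**Theorem 2.4.** *For every $(n,S)$-method there is a problem in $\mathcal P(R)$ on which the output $x$ satisfies*
$$\max_j\rho_j(x)\ge\frac R4\max\Big\{\frac1{n+1},\ \sqrt{\frac t{S+t}}\Big\}.$$

*Proof.* We use a resisting oracle in the sense of Nemirovski and Yudin [19]. Take $C=H_1$, $T_i=I$, $K=H_2$ and $Ax=(x,0)$. Let every $g_k$ be
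$$g(z,y)=\langle\mathcal Bz,y-z\rangle,$$
where $\mathcal B:H_2\to H_2$ is monotone and Lipschitzian. Then (A1)–(A4) hold and $T_s^g=(I+s\mathcal B)^{-1}$. The resolvents of the $T_i$ are the identity, so only queries to $g$ matter. We construct one operator $\mathcal B$ for each term in the maximum.

Both constructions use orthonormal vectors $e_1,\dots,e_d\in\ell^2$, and we write $x^i=\langle x,e_i\rangle$. The vector $e_k$ is chosen after the queries of round $k$ are submitted. It is taken orthogonal to $e_1,\dots,e_{k-1}$ and to both components of every query made so far. Consequently, both components of a query in round $k$ are orthogonal to $e_k,\dots,e_d$.

**The term $\sqrt{t/(S+t)}$.** Regard $(x,0)$, where $x$ is the output, as the query of an extra round with $s_{n+1}=t$. Let $d=n+2$, and choose $e_d$ last, orthogonal to all earlier vectors and queries. Put
$$\nu=\frac1{4(S+t)},\qquad\theta=R\sqrt{2\nu},\qquad\sigma_k=\sqrt{2\nu+2/s_k}\quad(k<d),\qquad\sigma_d=\sqrt{2\nu}.$$
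For $k\le d$ define
$$W_ky=\nu y+\frac12\sum_{j=1}^k\sigma_j\Big(\sum_{i<j}\sigma_iy^i-\sum_{j<i\le k}\sigma_iy^i-\theta\Big)e_j.$$
This formula is modeled on the matrix of differentiation in a Takenaka–Malmquist basis of exponentials. Each $W_k$ is the sum of $\nu I$, a bounded skew-adjoint operator and a constant. It is therefore $\nu$-strongly monotone.

Let $p$ be the unique zero of $W=W_d$, and let $e$ be a unit vector of $\ell^2$ fixed in advance. Define
$$\varphi(y)=\sqrt{\nu t}\,\min\{R,\,2\|y-p\|\},\qquad\mathcal B(y,\xi)=\Big(Wy,\ \frac{\xi-\varphi(y)e}t\Big).$$
The function $\varphi$ is $2\sqrt{\nu t}$-Lipschitzian. So $\mathcal B$ is Lipschitzian, and for $z-z'=(y,\xi)$,
$$\langle\mathcal Bz-\mathcal Bz',z-z'\rangle\ge\nu\|y\|^2+\frac{\|\xi\|^2}t-2\sqrt{\frac\nu t}\,\|y\|\|\xi\|\ge0.$$
Furthermore $\Omega=\{p\}$, and
$$T_s^g(q,\xi)=\Big(y,\ \frac{t\xi+s\varphi(y)e}{t+s}\Big),\qquad y=(I+sW)^{-1}q.\tag{2.19}$$

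We first locate $p$. It lies in the span of $e_1,\dots,e_d$. Put $P_j=\sum_{i\ge j}\sigma_ip^i$, with $P_{d+1}=0$. Since $\sigma_d^2=2\nu$, the last coordinate of $Wp=0$ gives $P_1=\theta$. The $j$-th coordinate then reads
$$2\nu p^j=\sigma_j(P_j+P_{j+1}).\tag{2.20}$$
Multiplying (2.20) by $p^j$ gives $2\nu(p^j)^2=P_j^2-P_{j+1}^2$. Summing over $j$, we get $\|p\|=R$. Multiplying (2.20) by $\sigma_j$ gives $P_{j+1}=-P_j/(1+2\nu s_j)$ for $j<d$. Hence
$$|p^d|=R\prod_{j=1}^{n+1}(1+2\nu s_j)^{-1}\ge R\big(1-2\nu(S+t)\big)=\frac R2.\tag{2.21}$$

The oracle answers a query $(q,\xi)$ of round $k$ by
$$\Big(y,\ \frac{t\xi+s_k\sqrt{\nu t}\,R\,e}{t+s_k}\Big),\qquad y=(I+s_kW_k)^{-1}q.\tag{2.22}$$
This uses only objects that have already been chosen. We check that it is the true value of $T_{s_k}^g(q,\xi)$.

For $j>k$ we have $(1+s_k\nu)y^j=q^j=0$. Since $q^k=0$ and $1+s_k\nu=s_k\sigma_k^2/2$, the $k$-th coordinate of $y+s_kW_ky=q$ gives $\sum_{i\le k}\sigma_iy^i=\theta$. These two facts show that $Wy=W_ky$, so $y=(I+s_kW)^{-1}q$. Moreover $y^d=0$, so (2.21) gives $\varphi(y)=\sqrt{\nu t}\,R$. Thus (2.22) agrees with (2.19).

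In the extra round, the second component of $T_t^g(x,0)$ is $\frac12\sqrt{\nu t}\,R\,e$. Therefore
$$\rho_m(x)\ge\frac R2\sqrt{\nu t}=\frac R4\sqrt{\frac t{S+t}}.$$

**The term $1/(n+1)$.** This is a chain construction of a standard type; compare [8, 23]. Let $d=n+1$ and $\theta=R/\sqrt d$. Choose $e_d$ last, orthogonal to all earlier vectors, all queries and the output $x$. The vectors
$$f_1=(e_1,-e_1),\qquad f_j=(e_j-e_{j-1},\,-e_j-e_{j-1})\quad(2\le j\le d)$$
are pairwise orthogonal. Let
$$Z=\{q\in H_2:\ \langle q,f_1\rangle=\theta,\ \ \langle q,f_j\rangle=0\ \ (2\le j\le d)\},\qquad\mathcal B=\frac{I-P_Z}t.$$
Then
$$T_s^gq=q-\frac s{s+t}\Big(\frac{\langle q,f_1\rangle-\theta}2f_1+\sum_{j=2}^d\frac{\langle q,f_j\rangle}4f_j\Big).$$
For a query of round $k$ the terms with $j>k$ vanish, so the oracle can answer using $e_1,\dots,e_k$ alone. The point of least norm in $\Omega$ is $p=\theta(e_1+\dots+e_d)$, and $\|p\|=R$.

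Since $x^d=0$, the numbers $x^1-\theta,\ x^2-x^1,\dots,x^d-x^{d-1}$ have sum $-\theta$. By the Cauchy–Schwarz inequality,
$$\operatorname{dist}(Ax,Z)^2=\frac{(x^1-\theta)^2}2+\sum_{j=2}^d\frac{(x^j-x^{j-1})^2}4\ge\frac{\theta^2}{4d}=\frac{R^2}{4d^2}.$$
Hence $\rho_m(x)=\frac12\operatorname{dist}(Ax,Z)\ge R/(4(n+1))$. $\square$

**Corollary 2.5.** *Let $\mathcal E(n,S)$ be the infimum, over all $(n,S)$-methods, of the supremum of $\max_j\rho_j(\text{output})$ over $\mathcal P(R)$. There is an absolute constant $c_2$ such that, for all $N,M,n\ge1$ and all $R,S,t>0$,*
$$\frac R{16}\Big(\frac1n+\sqrt{\frac t{S+t}}\Big)\le\mathcal E(n,S)\le c_2R\Big(\frac1n+\sqrt{\frac t{S+t}}\Big).$$

*Proof.* The lower bound follows from Theorem 2.4. If $n=1$ or $S<2t$, the output $0$ proves the upper bound, since $\rho_j(0)\le R$.

Otherwise take $x_1=0$ and $\lambda=1$, so that $D\le2R$. Run (2.1) for $n-1$ rounds, in parallel for all $\pi\in\Pi_{n-1}$, with the constant parameter $(S-t)/(n-1)$. Use the last round, with parameter $t$, to compute the residuals and select $\hat x_{n-1}$. Theorem 2.3 applies with $\eta=\kappa=1$, and
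$$\varepsilon_{n-1}\le\sqrt{\frac t{S-t}}+\frac1{n-1}\le\sqrt{\frac{3t}{S+t}}+\frac2n.\qquad\square$$

**Remark 2.6.** Suppose that $S_n\to\infty$, and that $\{s_n\}$ is either bounded or nondecreasing with $ns_n=O(S_n)$. Then $\varepsilon_n=O(1/n+\sqrt{t/S_n})$. For fixed $N$ and $M$, a single run of (2.1) as in Theorem 2.2(ii) therefore has the optimal order. In contrast, the increment condition of [22] forces the parameter sum to be $o(n^2)$. By Theorem 2.4, no deterministic resolvent method with such a schedule can guarantee residuals $O(1/n)$ on $\mathcal P(R)$.

**Remark 2.7.** Corollary 2.5 counts rounds, and the nets $\Pi_n$ are exponentially large. We do not know whether its size-free upper bound can be reached for all $S$ with one evaluation of each resolvent per round.

### 2.1. Examples

For the usual parameter sequences, Theorem 2.2 gives strong convergence and the following residuals at $\bar x_n$, for fixed $N$ and $M$. By Theorem 2.4, each order is optimal in the worst case for that sequence.

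| $s_n$ | Order of the largest residual |
|---|---|
| $t/n$ | $(\log n)^{-1/2}$ |
| $tn^a$, $-1<a<1$ | $n^{-(1+a)/2}$ |
| $tn^a$, $a\ge1$ | $n^{-1}$ |

Among these sequences, the hypotheses of [22] admit only those with $0\le a<1$.

Large parameters do not give the same gain in (1.2). Fix $n$ and let $H_1=H_2=C=\mathbb R^2$, $N=M=1$, and
$$T_1=I,\quad K=\{0\},\quad g_1=0,\quad A=\operatorname{diag}\big(1,(2n)^{-1/2}\big),\quad G=I,\quad\mu=\gamma=1,\quad f\equiv x_1=(0,1).$$
Suppose that $0<\lambda<1$ and $\alpha_k+\delta_k\le1$ in (1.2). For any resolvent parameters, the second coordinate $\xi_k$ of $x_k$ satisfies
$$\xi_{k+1}=\alpha_k+(1-\alpha_k)\xi_k-(1-\delta_k-\alpha_k)\frac{\lambda\xi_k}{2n}.$$
Thus $0\le\xi_k\le1$ and $\xi_{k+1}\ge\xi_k-1/(2n)$, so $\xi_k\ge1/2$ for $k\le n+1$. Every convex combination $x$ of $x_1,\dots,x_{n+1}$ therefore has
$$\rho_2(x)=\|Ax\|\ge(8n)^{-1/2}.$$
On the same problem, Theorem 2.2(ii) with equal weights, $\lambda=1$ and $s_k=tk$ bounds both residuals of $\bar x_n$ by an absolute constant times $1/n$.
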